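# A SHARP THRESHOLD FOR CENTERING WITH AN OLD PROJECTION MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao, Sun and Zhu safeguarded the primal-dual affine scaling algorithm in the wide neighborhood $\mathcal N_\infty^-(\beta)$ by a centering step that reuses the preceding projection matrix. Such a step need not preserve the duality gap, and we ask whether it can give back everything the affine scaling step gained. Let $\theta$ and $\alpha$ be the lengths of the two steps, and restrict the centering line search by $\alpha\theta\le\kappa(2-\theta)$. For every $\beta\in(0,1)$ and every safeguard tolerance $\theta_{\min}>0$, the algorithm cycles on some linear program with real data if and only if $\kappa>4\beta/(1-\beta)$. The original algorithm is the case $\kappa=\infty$, so the complexity bound stated for it does not hold. For $\beta\le\kappa<4\beta/(1-\beta)$ and $\theta_{\min}\ge 1/(4n)$ we prove a polynomial bound.

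**Key Words.** Linear programming, interior point method, predictor-corrector algorithm, cycling, complexity

**Abbreviated Title.** Centering with an old projection

**AMS(MOS) subject classifications.** 90C05, 90C51, 90C60

## 1. Introduction

Let $A$ be an $m\times n$ matrix. This paper concerns the pair of problems

$$\min\{c^Tx\mid Ax=b,\ x\ge0\}, \tag{LP}$$

$$\max\{b^Ty\mid A^Ty+s=c,\ s\ge0\}. \tag{LD}$$

Write $\mathcal F$ for the set of feasible pairs $(x,s)$ and $\mathcal F^0$ for the positive ones. The product $x\circ s$, and powers and quotients of vectors, are taken componentwise, and $e$ is the vector of ones. With

$$\mu:=x^Ts/n,\qquad \lambda(x,s):=\min_i x_is_i/\mu,$$

the wide neighborhood $\mathcal N_\infty^-(\beta)$ consists of the feasible pairs with $\lambda(x,s)\ge\beta$.

In the predictor-corrector method of Mizuno, Todd and Ye [10], the predictor reduces $\mu$ and the corrector restores centrality without changing $\mu$. Many methods save work by using one matrix for several steps. Examples are the simplified corrector of [6], the multiple correctors of [4], the quasi-Newton methods of [5] and the recent long-step method of [8].

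Zhao, Sun and Zhu [13] proposed a particularly simple method of this kind. It follows the affine scaling direction to the boundary of $\mathcal N_\infty^-(\beta)$. If the step length $\theta$ is at most $\theta_{\min}$, it then maximizes $\lambda$ along a centering direction formed with the old projection matrix. Theorem 3.4 of [13] states that $(30n/\beta)\ln(\mu_0/\epsilon)$ iterations suffice whenever $\beta\le0.1$ and $\theta_{\min}\ge\beta/(15n)$.

The proof of that theorem treats $\mu$ as unchanged by the corrector. With the old matrix, however, $\mu$ can increase (Lemma 3.2). For a fixed corrector length the increase is at most of order $\theta^2$, against a decrease of order $\theta$, so a small $\theta_{\min}$ might be expected to make it harmless. This suggests the question of this paper: *how far may one move along the old centering direction before the safeguard undoes the affine scaling steps?*

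We answer it exactly. Restrict the corrector length $\alpha$ by $\alpha\theta\le\kappa(2-\theta)$, and put

$$\kappa_*:=\frac{4\beta}{1-\beta}.$$

If $\kappa>\kappa_*$, then for every $\theta_{\min}>0$ there is a linear program on which the iterates are periodic (Theorem 4.5). This includes the algorithm of [13] with the parameters $\beta=0.01$ and $\theta_{\min}=0.1$ suggested there. No tie-breaking is involved, and the starting point can have $\|x\circ s/\mu-e\|_\infty$ as small as we wish.

If $\kappa\le\kappa_*$, there are no cycles. For $\kappa=\kappa_*/2$ and $\theta_{\min}\ge1/(4n)$, at most

$$2+\frac{8n}{\sqrt{\beta(1-\beta)}}\ln\frac{\mu_0}{\epsilon}$$

iterations are needed (Theorem 3.5). This recovers the bound intended in [13], with a better dependence on $\beta$. It does not compete with the $O(\sqrt n\ln(\mu_0/\epsilon))$ bounds known for other wide-neighborhood methods, e.g. [1].

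The closest negative results known to us are the failure of long-step affine scaling without centering [9], and the examples of [2] and [11], in which a Mehrotra-type corrector causes failure or very short steps. Here the iterates stay in the neighborhood, the step lengths are bounded away from zero, and every corrector improves centrality. Our examples have real data and a large dimension that we do not estimate. We do not claim that the cycles are attracting.

Fitting a problem to prescribed iterates is a known idea. Compare the lower bounds of [12] and, for cycles of first-order methods, [7]. Weighting by repetition is used in [3]. The main new tool is Lemma 4.2, which allows arbitrary periodic coordinates to be inserted into a linear program.

## 2. The Algorithm

As in [13], we assume:

A1: $\operatorname{rank}(A)=m$;

A2: $\mathcal F^0\ne\emptyset$.

At $(x,s)\in\mathcal F^0$ put

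$$v=(x\circ s)^{1/2},\quad D=\operatorname{diag}\,(x/s)^{1/2},\quad P=DA^T(AD^2A^T)^{-1}AD,\quad Q=I-P.$$

For every vector $u$, the conditions

$$D^{-1}d_x+Dd_s=u,\qquad Ad_x=0,\qquad d_s\in\operatorname{range}(A^T) \tag{2.1}$$

have the unique solution $d_x=DQu$, $d_s=D^{-1}Pu$. The predictor takes $u=-v$ and gives

$$\bar x=x-\theta DQv,\qquad \bar s=s-\theta D^{-1}Pv,\qquad \bar\mu:=\bar x^T\bar s/n=(1-\theta)\mu. \tag{2.2}$$

The corrector of [13] keeps $D$, $P$ and $Q$, and searches the line

$$x(\alpha)=\bar x+\alpha DQ\bar\eta,\qquad s(\alpha)=\bar s+\alpha D^{-1}P\bar\eta, \tag{2.3}$$

where

$$\bar v=(\bar x\circ\bar s)^{1/2},\qquad \bar\eta=(\bar\mu e-\bar v^2)/\bar v. \tag{2.4}$$

**Algorithm:** The parameters are $\epsilon>0$, $\beta\in(0,1)$, $\theta_{\min}>0$ and $\kappa\in(0,\infty]$. Start from a positive pair $(x,s)\in\mathcal N_\infty^-(\beta)$.

0) **Stopping Test:** Stop if $\mu\le\epsilon$.

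1) **Predictor Step:** Take the largest $\theta$ with $(\bar x,\bar s)\in\mathcal N_\infty^-(\beta)$. If $\theta>\theta_{\min}$, return to 0) with $(\bar x,\bar s)$.

2) **Corrector Step:** Let $\alpha$ solve

$$\max\{\lambda(x(\alpha),s(\alpha))\mid \alpha\ge0,\ (x(\alpha),s(\alpha))\in\mathcal F,\ \alpha\theta\le\kappa(2-\theta)\}, \tag{2.5}$$

and return to 0) with $(x(\alpha),s(\alpha))$. #

If either search meets an optimal pair, we stop there. Otherwise the maximum in (2.5) exists: $\bar\eta$ has a negative component, so feasibility bounds $\alpha$. For $\kappa=\infty$ this is the algorithm of [13], where feasibility in the line search is left implicit.

## 3. Complexity Below the Threshold

We first bound the change of $\mu$ in a corrector step. We then show, following the plan of [13], that two consecutive predictor steps cannot both be very short. Throughout,

$$\gamma:=\frac{1-\beta}{\beta},\qquad \theta_*:=\frac{\sqrt{\beta(1-\beta)}}{2n}\le\frac1{4n},\qquad \mu(\alpha):=\frac{x(\alpha)^Ts(\alpha)}n .$$

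### 3.1. Analysis of the corrector step

**Lemma 3.1:** *Let $\rho=1-\theta/2$ and $q=\frac\theta2(P-Q)v$. Then*

$$D^{-1}\bar x=\rho v+q,\qquad D\bar s=\rho v-q,\qquad \|q\|^2=\theta^2n\mu/4. \tag{3.1}$$

*If $(\bar x,\bar s)$ is a positive pair in $\mathcal N_\infty^-(\beta)$, then*

$$0\le\rho v-\bar v\le\frac{q^2}{2\bar v}, \tag{3.2}$$

*with strict upper bound wherever $q_i\ne0$, and*

$$-\bar v\le\bar\eta\le\gamma\bar v,\qquad \bar v^T\bar\eta=0,\qquad \|\bar\eta\|^2\le\gamma n\bar\mu. \tag{3.3}$$

**Proof:** Since $P+Q=I$ and $P-Q$ is orthogonal, (3.1) follows from (2.2). Hence $\rho v-\bar v=q^2/(\rho v+\bar v)$, which gives (3.2). For (3.3), use $\bar v^2\ge\beta\bar\mu e$ and $\|\bar\eta\|^2=\sum_i\bar\mu^2/\bar v_i^2-n\bar\mu$. #

**Lemma 3.2:** *In a corrector step, $\mu(\alpha)=\bar\mu+\alpha v^T\bar\eta/n$, and for $\alpha\ge0$*

$$\mu(\alpha)\le\Big(1-\theta+\frac{\theta}{\kappa_*}\cdot\frac{\alpha\theta}{2-\theta}\Big)\mu. \tag{3.4}$$

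*The inequality is strict if $\alpha\theta>0$.*

**Proof:** The identity follows from (2.2), (2.3) and $PQ=0$. By Lemma 3.1,

$$\rho\,v^T\bar\eta=(\rho v-\bar v)^T\bar\eta\le\frac\gamma2\|q\|^2=\frac{\gamma\theta^2n\mu}8,$$

strictly if $q\ne0$. Now use $2\rho=2-\theta$ and $\kappa_*=4/\gamma$. #

**Lemma 3.3:** *If $\theta\le\theta_*$, then the point (2.3) with $\alpha=\beta/n$ lies in $\mathcal F^0$ and satisfies*

$$\lambda\ge\beta+\frac{\beta(1-\beta)}{8n}. \tag{3.5}$$

**Proof:** Scale so that $\mu=1$, and let $0<\alpha\le\beta/n$. By (3.1),

$$x(\alpha)\circ s(\alpha)=(1-\alpha)\bar v^2+\alpha\bar\mu e+\alpha(\rho v-\bar v)\circ\bar\eta+\alpha\,q\circ(P-Q)\bar\eta+\alpha^2Q\bar\eta\circ P\bar\eta .$$

Every component of $Q\bar\eta\circ P\bar\eta$ is at least $-\|\bar\eta\|^2/4$. With (3.2)–(3.4), this gives

$$x_i(\alpha)s_i(\alpha)-\beta\mu(\alpha)\ge\alpha\Big[(1-\beta)\bar\mu-\frac{\|q\|^2}2-\|q\|\|\bar\eta\|-\frac{\alpha\|\bar\eta\|^2}4-\frac{(1-\beta)\theta^2}{4(2-\theta)}\Big].$$

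Term by term, the bracket is at least

$$(1-\beta)\Big(\frac34-\frac1{32}-\frac14-\frac14-\frac1{64}\Big)>\frac{1-\beta}8.$$

Summing over $i$ shows that $\mu(\alpha)>0$. So no product vanishes on $[0,\beta/n]$, and the point stays positive. Finally, $\mu(\alpha)\le1$ by (3.4), and (3.5) follows. #

### 3.2. Analysis of the predictor step

**Lemma 3.4:** *At a point satisfying (3.5), the predictor step is longer than $\theta_*$.*

**Proof:** Let $\theta\le\theta_*$. By (3.1) and $\rho^2\ge1-\theta$,

$$\frac{\bar x_i\bar s_i}{\bar\mu}\ge\frac{x_is_i}\mu-\frac{\theta^2n}{4(1-\theta)}\ge\beta+\frac{\beta(1-\beta)}{8n}-\frac{\beta(1-\beta)}{12n}>\beta.\qquad\#$$

### 3.3. The complexity theorem

**Theorem 3.5:** *If $\kappa\le\kappa_*$, the algorithm cannot cycle. If $\beta\le\kappa<\kappa_*$ and $\theta_{\min}\ge\theta_*$, it reduces $\mu$ from $\mu_0>\epsilon$ to at most $\epsilon$ within*

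$$2+\frac{4n}{(1-\kappa/\kappa_*)\sqrt{\beta(1-\beta)}}\,\ln\frac{\mu_0}\epsilon$$

*iterations.*

**Proof:** Let $\kappa\le\kappa_*$. By Lemma 3.2, no iteration increases $\mu$, and an iteration with $\theta>0$ decreases it. If $\theta=0$, the restriction on $\alpha\theta$ is void, so the next predictor step is positive by Lemmas 3.3 and 3.4. Hence there is no cycle.

If $\kappa\ge\beta$, then $\alpha=\beta/n$ always satisfies the restriction. By the same two lemmas, one of any two consecutive iterations has $\theta>\theta_*$. By (3.4), that iteration multiplies $\mu$ by at most $1-(1-\kappa/\kappa_*)\theta_*$. #

**Remark:** Another repair is to divide by $v$ instead of $\bar v$ in (2.4), which gives a simplified Newton step as in [6]. Then $\mu(\alpha)=\bar\mu$, and $\|\bar\eta\|$ does not increase. The bracket in Lemma 3.3 can be replaced by $(1-\beta)(\rho\bar\mu-\frac12)>(1-\beta)/8$. So the bound of Theorem 3.5 holds for this variant with $\kappa=\infty$ and without the factor $1-\kappa/\kappa_*$.

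## 4. Cycling Above the Threshold

We write down the iterates one coordinate at a time and read off the linear program afterwards. Three kinds of coordinates are used. The first kind regains the lost duality gap, provided the step lengths may be chosen freely. The second kind forces the line searches to select those lengths. The third kind restores the orthogonality of primal and dual displacements.

### 4.1. Orbits

A *schedule* is a list $\Sigma=(\theta_k,\alpha_k,\mu_k)_{k=1}^p$ with $0\le\theta_k<1$ and $\alpha_k,\mu_k>0$. Indices are taken modulo $p$, and $\bar\mu_k:=(1-\theta_k)\mu_k$. An *orbit* of $\Sigma$ is a list of positive scalars $(x_k,s_k,\bar x_k,\bar s_k)_{k=1}^p$ such that

$$\frac{\bar x_k}{x_k}+\frac{\bar s_k}{s_k}=2-\theta_k, \tag{4.1}$$

$$\frac{x_{k+1}}{x_k}+\frac{s_{k+1}}{s_k}=2-\theta_k+\alpha_k\frac{\bar\mu_k-\bar x_k\bar s_k}{\sqrt{x_ks_k\bar x_k\bar s_k}}. \tag{4.2}$$

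Its *level* at time $k$ is $x_ks_k/\mu_k$, and its *predicted level* is $\bar x_k\bar s_k/\bar\mu_k$.

Collect the numbers $x_k,\bar x_k$ in $X\in\mathbb R^{2p}$ and the numbers $s_k,\bar s_k$ in $S\in\mathbb R^{2p}$. The *moment* of the orbit is the quadratic form

$$\zeta\mapsto(\zeta^TX)(\zeta^TS)\qquad\text{on }\{\zeta\in\mathbb R^{2p}\mid e^T\zeta=0\}.$$

Let $\mathcal Q$ be the space of all quadratic forms on this hyperplane. A finite family of orbits, with repetitions allowed, is *balanced* if its moments sum to zero. Its *defect* is the vector in $\mathbb R^p$ whose $k$-th entry is the sum of $x_ks_k-\mu_k$ over the family.

**Lemma 4.1:** *Given a nonempty balanced family with zero defect, there are a linear program satisfying A1 and A2 and a periodic sequence of points in $\mathcal F^0$ generated by (2.2)–(2.4) with step lengths $\theta_k,\alpha_k$. The coordinates of these points are the given orbits and their mirror images under $x\leftrightarrow s$. At time $k$, $\mu=\mu_k$.*

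**Proof:** The orbits and their mirror images define $2p$ pairs of positive vectors. The inner product of a difference of two $x$-vectors with a difference of two $s$-vectors has the form

$$\sum\big[(\zeta^TX)(\zeta'^TS)+(\zeta^TS)(\zeta'^TX)\big],\qquad e^T\zeta=e^T\zeta'=0,$$

summed over the family. By polarization it vanishes.

Choose $A$ of full row rank whose null space is spanned by the differences of $x$-vectors. Take $b=Ax$ and $c=s$ for one of the pairs. Then all pairs lie in $\mathcal F^0$, and the zero defect gives $\mu=\mu_k$ at time $k$.

By (4.1), the first displacement at time $k$ solves (2.1) with $u=-\theta_kv$. In particular $\bar\mu=\bar\mu_k$. Subtracting (4.1) from (4.2) shows that the second displacement solves (2.1) with $u=\alpha_k\bar\eta$. #

### 4.2. Completing a family

Given $X$ near $e$, put

$$u_k=2-\theta_k-\bar x_k/x_k,\qquad r_k=\sqrt{u_k\bar x_k/x_k}.$$

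Then (4.1) reads $\bar s_k=u_ks_k$, and (4.2) becomes a linear system for $s_1,\dots,s_p$:

$$s_{k+1}-\Big(2-\theta_k-\frac{x_{k+1}}{x_k}\Big)s_k=\alpha_k\Big(\frac{\bar\mu_k}{r_kx_k}-r_ks_k\Big). \tag{4.3}$$

At $X=e$ the system is nonsingular exactly when

$$\Pi:=\prod_{k=1}^p\big(1-\theta_k-\alpha_k\sqrt{1-\theta_k}\big)\ne1.$$

We call $\Sigma$ *regular* if this holds and the solution $S=\sigma$ is positive. We then call $(e,\sigma)$ the *idle orbit*. Regularity is an open condition. Near the idle orbit, the orbits are the pairs $(X,S(X,\Sigma))$ for a smooth function $S$.

**Lemma 4.2:** *Let $\Sigma^0$ be a regular schedule such that*

$$\sum_k\varepsilon_k\ln(1-\theta_k)\ne0\qquad\text{for all nonzero }\varepsilon\in\{-1,0,1\}^p. \tag{4.4}$$

*Let $Y(\Sigma)\in\mathcal Q$ be continuous near $\Sigma^0$, and let $U$ be a neighborhood of the idle orbit of $\Sigma^0$. Then there is a finite family of orbits of $\Sigma$ in $U$, defined and continuous for $\Sigma$ near $\Sigma^0$, whose moments sum to $Y(\Sigma)$.*

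**Proof:** Let $\psi(X,\Sigma)$ be the moment of $(X,S(X,\Sigma))$, for $X$ in a small open ball $\mathcal B$ about $e$. We first show that the forms $\psi(X,\Sigma^0)$ generate $\mathcal Q$ as a convex cone. Note that (4.4) implies $\theta_k>0$ for all $k$.

*Step 1: a linear relation.* Suppose they do not. Then a nonzero linear functional on $\mathcal Q$ is nonnegative on all of them. Thus there is a symmetric matrix $M\ne0$ with $Me=0$ and

$$X^TMS(X)\ge0\qquad\text{for }X\in\mathcal B.$$

Any $X\in\mathcal B$ with $MX=0$ minimizes this function. The gradient there is $MS(X)$, so $MS(X)=0$. Taking $X=e$ gives $M\sigma=0$. Taking $X=e+t\sigma$ then gives $MS(e+t\sigma)=0$ for all small $t$. A nonzero row $(\zeta_k,\bar\zeta_k)_k$ of $M$ therefore satisfies

$$\sum_k\big(\zeta_k+\bar\zeta_ku_k(t)\big)s_k(t)=0. \tag{4.5}$$

Since $\bar\sigma_k=(1-\theta_k)\sigma_k$, along this line we have

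$$u_k=\frac{1-\theta_k+t\sigma_k}{1+t\sigma_k},\qquad r_k^2=\frac{(1-\theta_k+t\sigma_k)\,(1+t(1-\theta_k)\sigma_k)}{(1+t\sigma_k)^2}.$$

*Step 2: the square roots are independent.* Each $r_k^2$ has a double pole and two simple zeros, whose ratio is $(1-\theta_k)^2$. Regard the two zeros as the ends of an edge. If a nonempty product of distinct $r_k^2$ were a square in $\mathbb R(t)$, its edges would form a multigraph with all degrees even. This multigraph would contain a cycle, and multiplying the ratios around the cycle would contradict (4.4).

Hence the field $K=\mathbb R(t,r_1,\dots,r_p)$ has degree $2^p$ over $\mathbb R(t)$. For each $k$ it has an automorphism $\pi_k$ that changes the sign of $r_k$ and fixes $\mathbb R(t)$ and the other roots.

*Step 3: the relation is trivial.* The matrix $E$ of the system (4.3) is invertible over $K$, since it is invertible at $t=0$. So $s=(s_1,\dots,s_p)\in K^p$. Put $f^k=\pi_k(s)-s$. For $j\ne k$, equation $j$ of (4.3) gives

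$$f^k_{j+1}=\big(2-\theta_j-x_{j+1}/x_j-\alpha_jr_j\big)f^k_j .$$

The factor is nonzero because $r_j\notin\mathbb R(t)$. Thus either $f^k=0$ or no entry of $f^k$ vanishes.

Suppose $f^k=0$. Then $\pi_k$ fixes the left side of equation $k$ and changes the sign of its right side. So the right side vanishes, and $s_k=\bar\mu_k/(r_k^2x_k)\in\mathbb R(t)$. It follows that $f^j_k=0$, and hence $f^j=0$, for every $j$. By the same argument, all right sides in (4.3) vanish. At $t=0$ this says $\sigma_{j+1}=(1-\theta_j)\sigma_j$ for all $j$, which is impossible for a positive periodic sequence.

Therefore every $f^k$ is nonzero, and $Ef^k$ is a nonzero multiple of the $k$-th unit vector. So $f^1,\dots,f^p$ is a basis of $K^p$. The coefficients in (4.5) lie in $\mathbb R(t)$, so they annihilate each $\pi_k(s)$ and hence each $f^k$. They must all be zero. As $u_k$ is not constant, $\zeta_k=\bar\zeta_k=0$ for all $k$. This contradiction shows that the cone is $\mathcal Q$.

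*Step 4: integer multiplicities.* The ranges of the derivatives of $\psi(\cdot,\Sigma^0)$ at the points of $\mathcal B$ span $\mathcal Q$. Otherwise a nonzero functional of $\psi$ would be constant on $\mathcal B$, and equal to its value $0$ at $e$. So there are $X_1,\dots,X_l\in\mathcal B$ at which

$$F(X_1,\dots,X_l,\Sigma):=\sum_j\psi(X_j,\Sigma)$$

has a surjective derivative in $(X_1,\dots,X_l)$ for $\Sigma=\Sigma^0$. Call its value there $Y_0$. Write $-Y_0=\sum_i\nu_i\psi(X_i',\Sigma^0)$ with $\nu_i\ge0$ and $X_i'\in\mathcal B$. For a large integer $J$ and $\Sigma$ near $\Sigma^0$, the right side of

$$F(X_1,\dots,X_l,\Sigma)=\frac1J\Big(Y(\Sigma)-\sum_i\lfloor J\nu_i\rfloor\,\psi(X_i',\Sigma)\Big)$$

is close to $Y_0$. The implicit function theorem gives continuous solutions $X_j(\Sigma)\in\mathcal B$. Take $J$ copies of the orbit of each $X_j(\Sigma)$ and $\lfloor J\nu_i\rfloor$ copies of the orbit of each $X_i'$. #

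### 4.3. Regaining the duality gap

Fix $\beta<\omega<w<1$ and $0<\delta<(1-w)/2$. For large $N$, consider the problem with $N$ variables and one constraint

$$\min\{e^Tx\mid a^Tx=N,\ x\ge0\},\qquad a=(1+g,\,1-g,\,1,\dots,1)^T,\quad g^2=\frac N{2w}. \tag{4.6}$$

Its dual slack is $s=e-ya$. Put $h=(-1,-1,\frac2{N-2},\dots,\frac2{N-2})^T$. The points

$$(x,s)=(e+\tau h,\ e)$$

satisfy the equality constraints and have $\mu=1$. At such a point, the solution of (2.1) with $R:=v\circ u$ is $d_s=-a\,d_y$ and $d_x=R-x\circ d_s$, where

$$d_y=-\frac{a^TR}{\sum_ia_i^2x_i},\qquad \sum_ia_i^2x_i=\frac{N(1+w-\tau)}w. \tag{4.7}$$

*The first iteration.* Start at $\tau_1=1-w$ and take $\theta_1=\sqrt{8(w-\omega)/N}$. The predictor has $R=-x$ and $d_y=1/2$. With $\rho=1-\theta_1/2$, we get

$$\bar x_{1,2}=w(\rho\pm\theta_1g/2),\quad \bar s_{1,2}=\rho\mp\theta_1g/2,\qquad \bar x_i=\rho x_i,\quad\bar s_i=\rho\quad(i\ge3).$$

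The first two products equal $w\rho^2-(w-\omega)$, which tends to $\omega$ as $N\to\infty$.

For the corrector, $R=(v/\bar v)\circ(\bar\mu e-\bar v^2)$. Here $v_i/\bar v_i=1/\rho$ for $i\ge3$, and $\sum_i(\bar\mu-\bar v_i^2)=0$. Hence

$$R_1=R_2\to(1-\omega)\sqrt{w/\omega},\qquad a^TR=e^TR\to2(1-\omega)\big(\sqrt{w/\omega}-1\big)>0.$$

Choose $\alpha_1=\theta_1N/e^TR$. By (4.7), $y$ returns to $0$, and by Lemma 3.2, $\mu$ returns to $1$. We are back on the line, at

$$\tau_2=1-(1-\theta_1)w-\alpha_1R_1,$$

which is negative and of order $\sqrt N$. Moreover,

$$\frac{\alpha_1\theta_1}{2-\theta_1}\to\frac{2\sqrt\omega\,(\sqrt w+\sqrt\omega)}{1-\omega}. \tag{4.8}$$

This limit tends to $\kappa_*$ as $w,\omega\downarrow\beta$.

*The other iterations.* An iteration with $\theta=0$ on the line has $R=-\tau h$ and $d_y=0$, so it sends $\tau$ to $(1-\alpha)\tau$. Let $p\ge6$ be even, and prescribe

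$$\tau_k=(-1)^{k+1}\delta\quad(3\le k\le p-1),\qquad \tau_p=-\sqrt{1-w^2}.$$

For $2\le k\le p$ put $\theta_k=0$ and $\alpha_k=1-\tau_{k+1}/\tau_k$, where $\tau_{p+1}=\tau_1$. With all $\mu_k=1$, this defines a schedule $\Sigma^*$.

For large $N$, all $\alpha_k$ exceed $1$, $\alpha_2<2$, and $\alpha_k=2$ for $3\le k\le p-2$. The numbers $\theta_1,\alpha_1,\alpha_2,\alpha_{p-1},\alpha_p$ do not depend on $p$.

**Lemma 4.3:** *For all large $N$ and every even $p\ge6$, the following hold.*

*(a) The $N$ coordinates above are orbits of $\Sigma^*$. Their predicted levels exceed $\beta$. Their levels are at least $w$, and lie in $[1-\delta,1+\delta]$ at times $3,\dots,p-1$.*

*(b) $\Sigma^*$ is regular, and all levels and predicted levels of its idle orbit lie in $[1-\delta,1+\delta]$.*

*(c) For all small $\vartheta=(\theta_2,\dots,\theta_p)\ge0$ and small $d\in\mathbb R^p$, there are a schedule $\Sigma(\vartheta,d)$ with predictor lengths $\theta_1,\dots,\theta_p$ and a balanced family of $N$ of its orbits with defect $-Nd$. Both are continuous in $(\vartheta,d)$, and at $(0,0)$ they are $\Sigma^*$ and the family in (a).*

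**Proof:** Part (a) follows from the formulas above, since $\tau_2/N\to0$.

For (b), we have

$$\Pi=\big(1-\theta_1-\alpha_1\sqrt{1-\theta_1}\big)\frac{\tau_1}{\tau_2}\to\frac{(1-w)\sqrt\omega}{(1-\omega)\sqrt w}<1.$$

The solution of (4.3) at $X=e$ is

$$\sigma_k=1-\frac{\theta_1}{1-\Pi}\,\frac{\tau_k}{\tau_2},$$

which tends to $1$ uniformly in $k$ and $p$. Both levels at time $k$ equal $\sigma_k$.

For (c), consider the primal-dual points that satisfy the equality constraints of (4.6) and have $x_3=\dots=x_N$. They form a three-dimensional affine space, with coordinates $(\mu,y,x_1+x_2)$, which is invariant under our steps. Run $p$ iterations with prescribed lengths. In iteration $k$, set $\mu_k$ equal to the current $\mu$ plus $d_k$, and use $(1-\theta_k)\mu_k$ in place of $\bar\mu$ in (2.4). If the last point equals the first, the coordinates form a balanced family of orbits with defect $-Nd$.

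Keep $\mu$ and $x_1+x_2$ of the first point fixed. We solve the three closing equations for $\alpha_1$, $\alpha_p$ and the initial $y$. By the implicit function theorem, it suffices to show that the Jacobian is nonsingular at $\vartheta=0$, $d=0$.

There, iterations $2,\dots,p$ preserve $\mu$, and the last one acts on $y$ by

$$y^+=y-\alpha_p\frac{\mu\sum_ia_i/s_i-N}{\sum_ia_i^2x_i/s_i}.$$

The numerator vanishes on the line, and its differential is $N\,d\mu+\|a\|^2dy$. Our choice of $\tau_p$ gives

$$\alpha_p=1-\frac{\tau_p}{1+w}=\frac{\sum_ia_i^2x_i}{\|a\|^2},$$

so that $dy^+=-N\,d\mu/\|a\|^2$.

Now take a variation in the kernel of the Jacobian. It leaves the final $\mu$ unchanged to first order, hence also the final $y$, hence also the initial $y$. The variation of the final $\mu$ is then $(e^TR/N)\,d\alpha_1$, with $R$ from the first corrector, so $d\alpha_1=0$. The variation of the final $x_1+x_2$ is then $2\tau_p\,d\alpha_p$, so $d\alpha_p=0$. #

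### 4.4. Forcing the step lengths

Put $\lambda_k=1-2\delta$ for $2\le k\le p-2$, and $\lambda_k=\omega$ for $k\in\{1,p-1,p\}$. For an orbit and a time $k$, let $x(\alpha),s(\alpha),\mu(\alpha)$ be the affine functions with values $\bar x_k,\bar s_k,\bar\mu_k$ at $0$ and $x_{k+1},s_{k+1},\mu_{k+1}$ at $\alpha_k$. Define

$$\varphi(\alpha)=x(\alpha)s(\alpha)-\lambda_k\mu(\alpha).$$

**Lemma 4.4:** *Choose $\delta$ small, then $N$ large, then $p$ large. For every $k$ there are two orbits $G_k^+$ and $G_k^-$, defined and continuous for $\Sigma$ near $\Sigma^*$, with the following properties.*

*(a) The predicted level is $\beta$ at time $k$ and exceeds $\beta$ at all other times.*

*(b) The level is $\lambda_k$ at time $k+1$ and exceeds $1-\delta$ at all other times. At time $3$ it is less than $1+\delta$.*

*(c) At time $k$, $\varphi<0$ on $[0,\alpha_k)$ for $G_k^+$, and $\varphi<0$ on $(\alpha_k,\infty)$ for $G_k^-$.*

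**Proof:** Write $x_j=v_j\exp(\xi_j)$ and $s_j=v_j\exp(-\xi_j)$, and put

$$\rho_j=1-\theta_j/2,\qquad L_j=\tfrac12\alpha_j(1-\beta)\sqrt{\bar\mu_j/\beta}.$$

*Iteration $k$.* Take $\xi_k=0$ and $v_k=V\ge1$. Put $B=\rho_kV$ and $C=B+L_k$, and

$$B'=\sqrt{B^2-\beta\bar\mu_k},\qquad C'=\sqrt{C^2-\lambda_k\mu_{k+1}}.$$

For $G_k^\pm$ define

$$(\bar x_k,\bar s_k)=(B+B',\,B-B'),\qquad (x_{k+1},s_{k+1})=(C\pm C',\,C\mp C'). \tag{4.9}$$

These satisfy (4.1) and (4.2), with predicted level $\beta$ and next level $\lambda_k$. Hence $\varphi(0)<0$ and $\varphi(\alpha_k)=0$. Differentiation gives

$$\alpha_k\varphi'(\alpha_k)=\lambda_k(\mu_{k+1}+\bar\mu_k)-2BC\pm2B'C'.$$

The function $\varphi(\alpha)/(\alpha-\alpha_k)$ is affine, is positive at $0$, and equals $\varphi'(\alpha_k)$ at $\alpha_k$. So (c) follows from

$$|2BC-\lambda_k(\mu_{k+1}+\bar\mu_k)|<2B'C', \tag{4.10}$$

and it suffices to check this at $\Sigma^*$.

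For $k\in\{1,p-1,p\}$ take $V$ large. Then (4.10) holds, because as $V\to\infty$

$$2BC-2B'C'\to\beta\bar\mu_k+\lambda_k\mu_{k+1}<\lambda_k(\mu_{k+1}+\bar\mu_k).$$

For the other $k$ take $V=1$. With $\lambda_k$ replaced by $1$, (4.10) reduces to $\beta L_k<2(1-\beta)$, which holds for all $\alpha_k\in[1,2]$. By compactness, (4.10) holds for all these $\alpha_k$ when $\delta$ is small.

*The other iterations.* With $\bar v_j=\sqrt{\bar x_j\bar s_j}$, equation (4.2) reads

$$v_{j+1}\cosh(\xi_{j+1}-\xi_j)=\rho_jv_j+\frac{\alpha_j}2\Big(\frac{\bar\mu_j}{\bar v_j}-\bar v_j\Big). \tag{4.11}$$

It determines $\bar v_j>0$ continuously from the schedule and the points at times $j$ and $j+1$. Call iteration $j$ *slack* if

$$\sqrt{\beta\bar\mu_j}<\bar v_j<\rho_jv_j.$$

In that case (4.1) has a positive solution with product $\bar v_j^2$, which can be chosen continuously, and the predicted level exceeds $\beta$. Slackness is an open condition. At $\Sigma^*$, (4.11) shows that some increment $\xi_{j+1}-\xi_j$ makes iteration $j$ slack whenever

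$$v_j>\sqrt\beta\qquad\text{and}\qquad v_{j+1}<\rho_jv_j+L_j. \tag{4.12}$$

For $j\ge2$ we have $\rho_j=1$ and $L_j\ge L:=(1-\beta)/(2\sqrt\beta)$, and $\sqrt\beta+L\ge1$. For large $N$, also $L_1>1$. So (4.12) lets us pass from $v_{k+1}=\sqrt{\lambda_k}$ to $v_{k+2}=1$ and remain at $1$. If $V>1$, we climb from $1$ to $V$ by increments smaller than $L$ in the iterations just before time $k$, reading $k=1$ as $p+1$. The length of the climb does not depend on $p$, so for large $p$ it begins after time $3$.

It remains to make the increments of $\xi$ sum to zero. All but a bounded number of iterations have $\theta_j=0$, $\alpha_j=2$ and $v_j=v_{j+1}=1$. Such an iteration is slack whenever $1<\cosh(\xi_{j+1}-\xi_j)<1+2L$. The remaining increments have a sum bounded independently of $p$ and $k$. For large $p$, that sum can therefore be cancelled.

This constructs the orbits at $\Sigma^*$. For nearby $\Sigma$, keep $(x_j,s_j)$ fixed for $j\ne k+1$ and use (4.9) at iteration $k$. All other iterations remain slack, and all strict inequalities persist. #

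### 4.5. The main theorem

**Theorem 4.5:** *Let $\beta\in(0,1)$, $\theta_{\min}>0$, $\epsilon>0$ and $\kappa\in(0,\infty]$. There are a linear program with real data satisfying A1 and A2, and a starting point in $\mathcal N_\infty^-(\beta)$ from which the algorithm cycles forever, if and only if*

$$\kappa>\frac{4\beta}{1-\beta}.$$

*In that case, for every $\delta_0>0$, the example can be chosen so that the starting point satisfies $\|x\circ s/\mu-e\|_\infty\le\delta_0$, every predictor step is positive, and every line search (2.5) has a unique solution.*

**Proof:** Necessity is part of Theorem 3.5. Let $\kappa>\kappa_*$.

*Choice of the schedule.* Choose $w$ and $\omega$ so close to $\beta$ that the limit in (4.8) is less than $\kappa$. Choose $\delta\le\delta_0/3$, $N$ and $p$ as in Lemmas 4.3 and 4.4, with $N$ so large that $\theta_1<\theta_{\min}$ and $\alpha_1\theta_1<\kappa(2-\theta_1)$.

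Next fix a small $\vartheta>0$ satisfying (4.4). This is possible because (4.4) excludes only finitely many closed nowhere dense sets. Put $\Sigma^0=\Sigma(\vartheta,0)$. If $\vartheta$ is small enough, then $\Sigma^0$ is regular, Lemma 4.4 applies near it, and

$$0<\theta_k<\theta_{\min},\qquad \alpha_k\theta_k<\kappa(2-\theta_k)\qquad(1\le k\le p). \tag{4.13}$$

*Construction of the problem.* Apply Lemma 4.2 with $Y(\Sigma)$ equal to minus the sum of the moments of the $2p$ orbits $G_k^\pm$. Together with these orbits, it gives a balanced family whose defect $\Delta(\Sigma)$ is continuous near $\Sigma^0$.

Add $H$ copies of the family in Lemma 4.3(c). The union is a balanced family for $\Sigma(\vartheta,d)$, and its defect vanishes when

$$d=\frac{\Delta(\Sigma(\vartheta,d))}{HN}.$$

Take a small closed ball about $0$ in $\mathbb R^p$. For large $H$ the right side maps this ball continuously into itself, so Brouwer's theorem gives a solution. Lemma 4.1 now yields a linear program and a periodic sequence of points.

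We take $\vartheta$, the neighborhood $U$ and the ball small enough that (4.13) persists and, by Lemmas 4.3 and 4.4, the following hold:

- all predicted levels are at least $\beta$;
- the smallest level at time $k+1$ is $\l_k>\beta$, where $\l_k:=\lambda_k$;
- all levels at time $3$ are within $3\delta$ of $1$.

We start at time $3$ and check that the algorithm selects the prescribed step lengths.

*The predictor steps.* Along the affine scaling direction $(d_x,d_s)$,

$$\frac{\bar x_i\bar s_i}{\bar\mu}=\frac{x_is_i}\mu+\frac{\theta^2}{1-\theta}\cdot\frac{(d_x)_i(d_s)_i}\mu,$$

which is monotone in $\theta\in[0,1)$. At time $k$ it is at least $\beta$ at both $0$ and $\theta_k$, for every coordinate. For $G_k^+$ it exceeds $\beta$ at $0$ and equals $\beta$ at $\theta_k$. So this coordinate has $(d_x)_i(d_s)_i<0$, and it excludes every $\theta>\theta_k$. Thus the predictor takes $\theta_k$, and by (4.13) a corrector follows.

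*The corrector steps.* The length $\alpha_k$ is admissible by (4.13), and it gives $\lambda=\lambda_k$. For every other $\alpha\ge0$, Lemma 4.4(c) provides a coordinate whose product is less than $\lambda_k\mu(\alpha)$. Hence the line contains no optimal pair, and $\alpha_k$ is the unique solution of (2.5).

Finally, multiplying $c$ and all dual iterates by a positive constant changes no step length. We may therefore assume $\mu>\epsilon$ throughout the cycle, so the algorithm never stops. #

**Remark:** Repeating all orbits makes $n$ as large as we wish, so the hypothesis $\theta_{\min}\ge\beta/(15n)$ of [13] can be met.

Nor does a restriction to rational data restore the bound of [13]. On the cycle, each predictor step is determined by a strict crossing, and each corrector step is a unique maximizer over a bounded interval. So each iteration depends continuously on $(A,x,s)$ there. Approximate $A$ and the starting point by rationals, and put $b=Ax$ and $c=s$. The resulting iterates follow the cycle for any prescribed number of iterations, with $n$ fixed and $\mu_0/\epsilon$ bounded.

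## References

[1] Ai, W. and S. Zhang: "An $O(\sqrt nL)$ iteration primal-dual path-following method, based on wide neighborhoods and large updates, for monotone LCP", *SIAM Journal on Optimization* 16 (2005) 400–417.

[2] Cartis, C.: "Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming", *Applied Numerical Mathematics* 59 (2009) 1110–1119.

[3] Deza, A.; E. Nematollahi, R. Peyghami and T. Terlaky: "The central path visits all the vertices of the Klee–Minty cube", *Optimization Methods and Software* 21 (2006) 851–865.

[4] Gondzio, J.: "Multiple centrality corrections in a primal-dual method for linear programming", *Computational Optimization and Applications* 6 (1996) 137–156.

[5] Gondzio, J. and F.N.C. Sobral: "Polynomial worst-case iteration complexity of quasi-Newton primal-dual interior point algorithms for linear programming", arXiv:2208.08771 (2022).

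[6] Gonzaga, C.C. and R.A. Tapia: "On the quadratic convergence of the simplified Mizuno–Todd–Ye algorithm for linear programming", *SIAM Journal on Optimization* 7 (1997) 66–85.

[7] Goujaud, B.; A. Dieuleveut and A. Taylor: "Counter-examples in first-order optimization: a constructive approach", *IEEE Control Systems Letters* 7 (2023).

[8] Jiang, S.; R. Kyng and G. Zöcklein: "Solving linear programs in truly matrix multiplication time", arXiv:2612.24403 (2026).

[9] Mascarenhas, W.F.: "The affine scaling algorithm fails for stepsize 0.999", *SIAM Journal on Optimization* 7 (1997) 34–46.

[10] Mizuno, S.; M.J. Todd and Y. Ye: "On adaptive-step primal-dual interior-point algorithms for linear programming", *Mathematics of Operations Research* 18 (1993) 964–981.

[11] Salahi, M.; J. Peng and T. Terlaky: "On Mehrotra-type predictor-corrector algorithms", *SIAM Journal on Optimization* 18 (2007) 1377–1397.

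[12] Todd, M.J. and Y. Ye: "A lower bound on the number of iterations of long-step primal-dual linear programming algorithms", *Annals of Operations Research* 62 (1996) 233–252.

[13] Zhao, G.; J. Sun and J. Zhu: "A primal-dual affine scaling algorithm with necessary centering as a safeguard", Technical Report No. 647, Department of Mathematics, National University of Singapore (1994).
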